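\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vl}{\underline{v}}

\title{Frequency Excursions inside the Voltage Tubes of Resistive AC Microgrids with Constant Power Loads: A Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized tube controllers keep the voltages of an AC microgrid with constant power loads close to their nominal values, using gains that do not depend on the network. This paper asks whether they also bound the instantaneous bus frequency. We consider resistive lines, constant nominal voltages and $n$ identical buses that start at the nominal state. The largest frequency deviation, over all topologies, line conductances and bounded load variations, is shown to be of order exactly $\ln n$. If each load steps only once, it lies between $1+\frac12+\dots+\frac1n$ and $1+\ln n$ times the frequency jump of an isolated bus, up to a factor that tends to one for narrow tubes. The lower bounds are approached on radial feeders with stiff lines and closely spaced load steps. They hold for every gain, and for every line-independent Lipschitz controller without instantaneous current feedforward. The main tool is a new estimate for reversible Markov chains in continuous time: started from a state of stationary probability $\pi_i$, the distribution traces a curve of $\ell^1$ length at most $6\ln(1/\pi_i)$, whatever the transition rates. The constant $6$ cannot be lowered below $2$.
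\end{abstract}

\section{Literature Review}

In an islanded microgrid, the inverters are responsible for both the magnitude and the frequency of the bus voltages. They have little stored energy with which to absorb a change of demand, while electronic loads, which behave as constant power loads (CPLs), can change their demand almost instantly. Since units and lines are added over time, a guarantee is most useful when it holds for every network to which a unit may be connected.

Two kinds of guarantee have received most attention. The first concerns stability, and is obtained from line-independent Lyapunov functions or from passivity \cite{tucci,watson}. The second concerns constraints, and is obtained from barrier functions \cite{kundu}, with recent safety filters also addressing frequency \cite{albustami,ajeyemi}. Our starting point is the design of Michos and Konstantopoulos \cite{source}; see also \cite{med}. They describe each bus by its filter capacitor, couple the buses through a Laplacian, and let the CPL demand vary freely in a bounded set. A local proportional gain, chosen without reference to the lines, confines each voltage phasor to a tube around its nominal trajectory. The inverter current is then bounded as well.

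A tube restricts the position of a phasor. The instantaneous frequency \cite{milano} and the transient capacitor current depend on its velocity. The velocity bound that can be read off from the tube grows with the conductance of the incident lines, so it is not uniform even over networks of two buses. To the best of our knowledge, the following question has not been considered: \emph{how large can the frequency deviation be inside a voltage tube, if nothing is known about the network except its size?}

Mathematically, this is a question of maximal regularity, in the maximum norm, for the heat equation on a weighted graph. Equivalently, it asks for the $\ell^1$ length of the curve traced by a row of the heat kernel. Maximal regularity with logarithmic losses is known for finite element discretizations of Euclidean domains \cite{leykekhman,li}, where the geometry of the mesh is available. For arbitrary conductances and equal capacitances, an eigenvector expansion bounds the length only by $n$. Symmetry alone does not give a logarithm, since the gradient flow of a general convex quadratic can have Euclidean length of order $\sqrt n$ times its displacement \cite{gupta}.

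The closest results that hold for arbitrary weights concern the localization of electrical flows. The bound $O(\ln^2 n)$ of \cite{srs} was recently improved to $2\ln n$ in \cite{gns}. These are spectral-norm bounds for a static matrix, and they describe an average line. Here a bound is needed at every bus and for time-varying inputs. Entropy has been used to control differences of heat kernels in \cite{bdky,shkolnikov}, and the entropy step of our proof follows the ideas of \cite{bdky,shkolnikov,gns}. By itself, that step controls only the sum of the \emph{squared} displacements over successive time scales. This is insufficient, because a network of $n$ buses can have $n-1$ widely separated time scales.

The contributions of this paper, all for resistive lines, are as follows.
\begin{itemize}
\item \textit{C1:} We prove that the heat-kernel row of any bus has $\ell^1$ length at most $6\ln N$, where $N$ is the total capacitance divided by the capacitance of that bus (Theorem~\ref{thm:length}). Unlike \cite{leykekhman,li}, no geometry is assumed, and unlike \cite{srs,gns}, no averaging is involved. The new step is to pair entropy production with the probability that the associated random walk stays away from its starting bus.
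\item \textit{C2:} For the tube controller of \cite{source} with constant nominal voltages, we bound the frequency deviation, the transient capacitor current and the deviation of the net line current. The bounds are logarithmic in $N$ and do not depend on the topology or the conductances (Theorem~\ref{thm:general}). For switching loads of bounded total variation, starting from the nominal state, the network factor is $1+\ln N$ (Theorem~\ref{thm:steps}).
\item \textit{C3:} For identical buses, we show that no gain removes the logarithm. Neither does any line-independent Lipschitz controller without instantaneous current feedforward (Proposition~\ref{prop:lower}). The logarithm already appears on a feeder with equal, sufficiently stiff lines.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:problem} present the model and the objectives. Section~\ref{sec:length} proves the length estimate, which Section~\ref{sec:upper} applies to the closed loop. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:example} an example, and Section~\ref{sec:concl} the conclusions.

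\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A d-q pair is written as the complex number $v_d+\jj v_q$, and $^*$ denotes conjugation. For a vector $x$, $[x]$ is the diagonal matrix with entries $x_a$, and $\|x\|_\infty=\max_a|x_a|$. Products, moduli and logarithms of vectors are taken entrywise. The vector of ones is $\one$, and the $i$th unit vector is $\one_i$. The harmonic numbers $H_n=\sum_{k=1}^n 1/k$ satisfy $\ln n<H_n\le 1+\ln n$.

\subsection{Network Modelling}

The buses are indexed by $\mathcal M=\{1,\dots,n\}$, with $n\ge2$. In complex form, the model of \cite{source} is
\begin{equation}\label{eq:model}
C_a\dot v_a=I_a-\jj\omega_gC_av_a-(\Lap v)_a-g(v_a,S_a),\qquad g(v,S)=\frac23\Big(\frac Sv\Big)^*.
\end{equation}
Here $C_a>0$ is the filter capacitance, $I_a$ the injected current, $S_a=P_a+\jj Q_a$ the demand, and $\omega_g>0$ the frequency of the rotating frame. The instantaneous frequency at bus $a$ is
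\begin{equation}\label{eq:freq}
\omega_a=\omega_g+\frac{d}{dt}\arg v_a=\omega_g+\operatorname{Im}\frac{\dot v_a}{v_a}.
\end{equation}

\begin{assumption}[Lines]\label{ass:lines}
$\Lap$ is the Laplacian of a connected undirected graph $(\mathcal M,\mathcal E)$ with constant conductances $y_{ab}>0$, so that
\[
x^\top\Lap x'=\sum_{\{a,b\}\in\mathcal E}y_{ab}(x_a-x_b)(x'_a-x'_b).
\]
\end{assumption}

This assumption is in force throughout. A real Laplacian is the coupling that appears in the equations of \cite{source}, and it is exact for resistive lines. We make no claim about complex admittances or line dynamics.

Define
\[
A=[C]^{-1}\Lap,\qquad \Phi(t)=\exp(-tA),\qquad C_\Sigma=\sum_aC_a,\qquad N_i=\frac{C_\Sigma}{C_i}.
\]
For equal capacitances, $N_i=n$. The matrix $\Phi(t)$ is the transition matrix of the Markov chain $X_t$ that jumps from $a$ to $b$ at rate $y_{ab}/C_a$. It is stochastic, its entries are positive for $t>0$, and
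\begin{equation}\label{eq:rev}
C_a\Phi_{ab}(t)=C_b\Phi_{ba}(t),\qquad \lim_{t\to\infty}\Phi_{ab}(t)=\pi_b:=\frac{C_b}{C_\Sigma}.
\end{equation}
Every finite irreducible reversible chain arises in this way. We write $\mathbb P_a$ and $\mathbb E_a$ for probability and expectation when $X_0=a$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Derivation of the error dynamics}

\begin{assumption}[Demand]\label{ass:load}
$S_a(t)=\bar S_a+\delta S_a(t)$, where $\bar S_a$ is constant and $\delta S_a$ is measurable with $|\delta S_a(t)|\le\Delta_a$.
\end{assumption}

Fix constant nominal voltages $z_a\neq0$ and let $e=v-z$. The tube control law of \cite{source} is
\begin{equation}\label{eq:law}
I_a=\bar I_a-K_ae_a,\qquad \bar I_a=\jj\omega_gC_az_a+(\Lap z)_a+g(z_a,\bar S_a).
\end{equation}
Substitution in \eqref{eq:model} gives
\begin{equation}\label{eq:error}
\dot e=-Ae+w,\qquad C_aw_a=(I_a-\bar I_a)-\jj\omega_gC_ae_a-d_a,\qquad
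d_a=\frac23\Big(\frac{\delta S_a}{v_a}-\frac{\bar S_ae_a}{z_av_a}\Big)^*.
\end{equation}
Choose a tube radius $0<r\le\frac12\min_a|z_a|$, and set
\[
\vl_a=|z_a|-r,\qquad D_a=\frac23\Big(\frac{\Delta_a}{\vl_a}+\frac{|\bar S_a|\,r}{\vl_a^2}\Big).
\]
Whenever $|e_a|\le r$, we have $|v_a|\ge\vl_a\ge r$ and $|d_a|\le D_a$.

\begin{assumption}[Tuning]\label{ass:gain}
The control law is \eqref{eq:law} with $K_a>D_a/r$ for all $a\in\mathcal M$, and $\|e(0)\|_\infty<r$.
\end{assumption}

The next statement is the tube property of \cite{source}, adapted to this gain condition. Its proof is included for completeness.

\begin{proposition}[Voltage Tube]\label{prop:tube}
Under Assumptions~\ref{ass:lines}--\ref{ass:gain}, the solution exists for all $t\ge0$ and satisfies
\begin{align*}
\|e(t)\|_\infty&\le\rho:=\max\Big\{\|e(0)\|_\infty,\ \max_a\frac{D_a}{K_a}\Big\}<r,\\
\|w(t)\|_\infty&\le W:=\omega_g\rho+\max_a\frac{K_a\rho+D_a}{C_a}.
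\end{align*}
\end{proposition}

\begin{proof}
The function $\beta=\|e\|_\infty$ is locally absolutely continuous. At a bus $a$ with $|e_a|=\beta$,
\[
\operatorname{Re}\big(e_a^*(\Lap e)_a\big)\ge\sum_by_{ab}|e_a|\big(|e_a|-|e_b|\big)\ge0.
\]
Hence, for almost every $t$ with $\rho<\beta(t)<r$, such a bus gives $C_a\dot\beta\le-K_a\beta+D_a<0$. Thus $\beta$ never exceeds $\rho$. The voltages stay bounded and away from zero, so the solution is global. The bound on $w$ follows from \eqref{eq:error}.
\end{proof}

From now on, fix a bus $i$ and let $p_a(t)=\Phi_{ia}(t)$. Physically, $p_a(t)$ is the charge at bus $a$ at time $t$, after a unit charge is placed at bus $i$ of the passive RC network. Variation of constants in \eqref{eq:error} gives, for almost every $t$,
\begin{equation}\label{eq:rep}
\dot v_i(t)-w_i(t)=-\frac{(\Lap e(t))_i}{C_i}=\dot p(t)^\top e(0)+\int_0^t\dot p(t-s)^\top w(s)\,ds.
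\end{equation}
The effect of the network is therefore described by
\begin{equation}\label{eq:defs}
\ell(t)=\sum_a|\dot p_a(t)|,\qquad \Lambda_i=\int_0^\infty\ell(t)\,dt,\qquad M_i=\sum_a\sup_{t>0}p_a(t).
\end{equation}
The number $\Lambda_i$ is the $\ell^1$ length of the curve $p$. Neither $\Lambda_i$ nor $M_i$ changes when all conductances are multiplied by a common factor. The total variation of $p_a$ is at least $2\sup_tp_a(t)-p_a(0)-\pi_a$, and summing over $a$ gives
\begin{equation}\label{eq:LM}
\Lambda_i\ge2M_i-2.
\end{equation}

\subsection{Objectives}

\begin{enumerate}
\item Bound $\Lambda_i$ independently of the topology and the conductances.
\item Deduce bounds on $\omega_i-\omega_g$, on the transient capacitor current $C_i\dot v_i$, and on the deviation $(\Lap e)_i$ of the net line current.
\item Decide whether feedback can remove the dependence on the size of the network.
\end{enumerate}

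\begin{remark}
These objectives concern peak values. The tube keeps the phase of $v_i$ within $\arcsin(r/|z_i|)$ of its nominal value. The frequency deviation averaged over a window of length $T$ is therefore at most $2\arcsin(r/|z_i|)/T$ on every network.
\end{remark}

\section{Boundedness of the network response using entropy and hitting times}\label{sec:length}

The first objective is met by comparing $\ell$ with two functions, each of which has an integral of order $\ln N_i$ against $dt/t$. The first measures the entropy produced on the time scale $t$. The second is the probability that the chain avoids bus $i$ on that time scale.

Let $u=[C]^{-1}p$. By \eqref{eq:rev}, $\dot p=[C]\dot u=-\Lap u$. The entropy
\[
\mathcal H(t)=-\sum_ap_a(t)\ln u_a(t)
\]
is continuous on $[0,\infty)$, with $\mathcal H(0)=\ln C_i$ and $\mathcal H(\infty)=\ln C_\Sigma$. For $t>0$, using $\one^\top\dot p=0$,
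\begin{equation}\label{eq:Hdot}
\dot{\mathcal H}=(\ln u)^\top\Lap u\ \ge\ 2\sum_{\{a,b\}\in\mathcal E}y_{ab}\frac{(u_a-u_b)^2}{u_a+u_b}.
\end{equation}
The inequality holds because the logarithmic mean of two positive numbers does not exceed their arithmetic mean. Define
\[
\eta(t)=\frac2{t^2}\int_0^ts^2\,\dot{\mathcal H}(s)\,ds.
\]
Since $\int_s^\infty2t^{-3}dt=s^{-2}$, Tonelli's theorem gives
\begin{equation}\label{eq:eta}
\int_0^\infty\eta(t)\,\frac{dt}t=\int_0^\infty\dot{\mathcal H}(s)\,ds=\ln N_i.
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\sigma\in\mathbb R^n$ and $\phi(s)=\Phi(s)\sigma$. For all $c\in\mathbb R$ and $0<t\le T$,
\begin{equation}\label{eq:key}
t^2\big(\sigma^\top\dot p(T)\big)^2\le\eta(t)\sum_ap_a(t)\big(\phi_a(T-t)-c\big)^2.
\end{equation}
In particular,
\begin{equation}\label{eq:speed}
t\,\ell(t)\le\sqrt{\eta(t)}\le\sqrt{2\ln N_i}.
\end{equation}
\end{lemma}

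\begin{proof}
Replacing $\sigma$ by $\sigma-c\one$ leaves the left side of \eqref{eq:key} unchanged and replaces $\phi$ by $\phi-c\one$. We may thus take $c=0$.

For $0<s<t$, abbreviate $u=u(s)$ and $\phi=\phi(T-s)$. The identity $\dot\Phi(T)=-\Phi(s)A\Phi(T-s)$ gives
\begin{equation}\label{eq:split}
\sigma^\top\dot p(T)=-u^\top\Lap\phi=-\sum_{\{a,b\}\in\mathcal E}y_{ab}(u_a-u_b)(\phi_a-\phi_b).
\end{equation}
The nonnegative function $V(s)=\sum_ap_a(s)\phi_a(T-s)^2$ has derivative
\begin{equation}\label{eq:Vdot}
\dot V(s)=-u^\top\Lap(\phi^2)+2(u\phi)^\top\Lap\phi=\sum_{\{a,b\}\in\mathcal E}y_{ab}(u_a+u_b)(\phi_a-\phi_b)^2.
\end{equation}
The Cauchy--Schwarz inequality in \eqref{eq:split}, together with \eqref{eq:Hdot} and \eqref{eq:Vdot}, yields
\[
|\sigma^\top\dot p(T)|\le\Big(\tfrac12\dot{\mathcal H}(s)\,\dot V(s)\Big)^{1/2}.
\]
The left side does not depend on $s$. Multiply by $s$, integrate over $(0,t)$, and apply Cauchy--Schwarz again:
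\[
\frac{t^2}2|\sigma^\top\dot p(T)|\le\Big(\frac12\int_0^ts^2\dot{\mathcal H}(s)\,ds\Big)^{1/2}\big(V(t)-V(0)\big)^{1/2}\le\frac t2\sqrt{\eta(t)V(t)}.
\]
This is \eqref{eq:key}.

For \eqref{eq:speed}, take $T=t$, $c=0$ and $\sigma_a=\operatorname{sgn}\dot p_a(t)$, and note that $\eta(t)\le2\int_0^t\dot{\mathcal H}(s)\,ds\le2\ln N_i$.
\end{proof}

Together, \eqref{eq:eta} and \eqref{eq:speed} bound the integral of $(t\ell)^2$ against $dt/t$, whereas $\Lambda_i$ is the integral of $t\ell$. To remove the square, we show that the last factor in \eqref{eq:key} is also small on most time scales.

Let $\tau=\inf\{s\ge0:X_s=i\}$ and
\[
q(t,s)=\sum_ap_a(t)\,\mathbb P_a(\tau>s).
\]
This is the probability that the chain started at $i$ avoids $i$ throughout $[t,t+s]$. The double Laplace transform computed in the next proof is standard in renewal theory \cite{bertoin}.

\begin{lemma}\label{lem:hitting}
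It holds that
\begin{equation}\label{eq:q}
\int_0^\infty\!\!\int_0^\infty\frac{q(t,s)}{(t+s)^2}\,ds\,dt=\ln N_i,\qquad
\int_0^\infty q\Big(t,\frac t2\Big)\frac{dt}t\le3\ln N_i.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda>0$, let $\psi_a(\lambda)=\mathbb E_a\exp(-\lambda\tau)$ and $m(\lambda)=\sum_aC_a\psi_a(\lambda)$. Then $\psi_i=1$, $m(0^+)=C_\Sigma$ and $m(\infty)=C_i$.

Conditioning on the first jump shows that every entry of $(\lambda[C]+\Lap)\psi$ other than the $i$th is zero. The entries sum to $\lambda m$, so
\begin{equation}\label{eq:psi}
(\lambda[C]+\Lap)\psi=\lambda m\,\one_i.
\end{equation}
The Laplace transform $\hat u$ of $u$ satisfies $(\lambda[C]+\Lap)\hat u=\one_i$. Therefore
\begin{equation}\label{eq:resolvent}
\int_0^\infty\lambda\exp(-\lambda t)\,p_a(t)\,dt=\frac{C_a\psi_a(\lambda)}{m(\lambda)}.
\end{equation}

Differentiate \eqref{eq:psi} with respect to $\lambda$ and multiply on the left by $\psi^\top$. By symmetry and \eqref{eq:psi}, $\psi^\top(\lambda[C]+\Lap)\psi'=\lambda m\psi_i'=0$. What remains is
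\[
\sum_aC_a\psi_a^2=m+\lambda m'.
\]
Since $\int_0^\infty\lambda\exp(-\lambda s)\,\mathbb P_a(\tau>s)\,ds=1-\psi_a$, it follows that
\[
\int_0^\infty\!\!\int_0^\infty\lambda^2\exp\big(-\lambda(t+s)\big)\,q(t,s)\,ds\,dt=\frac1m\sum_aC_a\psi_a(1-\psi_a)=-\frac{\lambda m'}m.
\]
Divide by $\lambda$ and integrate over $\lambda\in(0,\infty)$. By Tonelli's theorem, the left side becomes the double integral in \eqref{eq:q}. The right side becomes $\ln\big(m(0^+)/m(\infty)\big)=\ln N_i$.

The inequality in \eqref{eq:q} follows because $q$ is nonincreasing in $s$ and $\int_0^{t/2}(t+s)^{-2}ds=1/(3t)$.
\end{proof}

The two lemmas combine into the main estimate.

\begin{theorem}[Length of the Network Response]\label{thm:length}
For every network satisfying Assumption~\ref{ass:lines}, all capacitances and every bus $i$,
\[
\Lambda_i\le6\ln N_i=6\ln(1/\pi_i).
\]
\end{theorem}

\begin{proof}
Fix $t>0$. Put $T=8t/5$, $\sigma_a=\operatorname{sgn}\dot p_a(T)$ and $\phi(s)=\Phi(s)\sigma$. Then $\sigma^\top\dot p(T)=\ell(T)$ and $\|\phi(s)\|_\infty\le1$.

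Since $\phi_i(s)=\sigma^\top p(s)$, the values of $\phi_i$ on $[t/10,3t/5]$ fill an interval of length at most
\[
J(t):=\int_{t/10}^{3t/5}\ell(s)\,ds.
\]
Let $c\in[-1,1]$ be the midpoint of that interval.

By the strong Markov property at $\tau$, we have $\phi_a(3t/5)=\mathbb E_aY$, where
\[
Y=\begin{cases}\phi_i(3t/5-\tau),&\tau\le t/2,\\ \sigma_{X_{3t/5}},&\tau>t/2.\end{cases}
\]
In the first case $|Y-c|\le J(t)/2$, and in the second $|Y-c|\le2$. Jensen's inequality gives
\[
\sum_ap_a(t)\big(\phi_a(3t/5)-c\big)^2\le B(t):=\tfrac14J(t)^2+4q(t,t/2).
\]
As $T-t=3t/5$, Lemma~\ref{lem:entropy} implies
\begin{equation}\label{eq:product}
t\,\ell(8t/5)\le\sqrt{\eta(t)B(t)}\qquad\text{for all }t>0.
\end{equation}

It remains to integrate $B$. By \eqref{eq:speed} and Cauchy--Schwarz,
\[
J(t)^2\le\Big(\int_{t/10}^{3t/5}\sqrt{\eta(s)}\,\frac{ds}s\Big)^2\le\ln6\int_{t/10}^{3t/5}\eta(s)\,\frac{ds}s.
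\]
A given $s$ lies in $[t/10,3t/5]$ exactly when $t\in[5s/3,10s]$. Thus \eqref{eq:eta} yields
\[
\int_0^\infty J(t)^2\,\frac{dt}t\le(\ln6)^2\ln N_i\le4\ln N_i.
\]
Together with Lemma~\ref{lem:hitting}, this gives $\int_0^\infty B(t)\,dt/t\le13\ln N_i$. Finally, by \eqref{eq:product}, Cauchy--Schwarz and \eqref{eq:eta},
\[
\Lambda_i=\frac85\int_0^\infty t\,\ell(8t/5)\,\frac{dt}t\le\frac85\sqrt{13}\,\ln N_i\le6\ln N_i.\qedhere
\]
\end{proof}

\begin{remark}
If every ratio $p_a/p_i$ were nondecreasing in time, then $\ell\le-2\dot p_i/p_i$, and $\Lambda_i\le2\ln N_i$ would be immediate. This monotonicity is false in general, even for Cayley graphs \cite{regev}.
\end{remark}

\begin{remark}
Proposition~\ref{prop:tube} uses only the sign pattern of $\Lap$, while Theorem~\ref{thm:length} also needs its symmetry. On a directed ring with unit rates, let $\chi=\exp(2\pi\jj/n)$. Then $\sum_a\chi^{a-i}p_a(t)=\exp(-(1-\chi)t)$, so the length is at least $|1-\chi|/\operatorname{Re}(1-\chi)=1/\sin(\pi/n)\ge n/\pi$.
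\end{remark}

\section{Frequency bounds for the closed-loop system}\label{sec:upper}

We turn to the second objective, beginning with loads that may vary arbitrarily fast.

\begin{theorem}[Arbitrary Bounded Demand]\label{thm:general}
Under Assumptions~\ref{ass:lines}--\ref{ass:gain}, let
\[
R_i(t)=6W\ln N_i+\frac{\sqrt{2\ln N_i}}t\,\|e(0)\|_\infty,
\]
with $W$ as in Proposition~\ref{prop:tube}. For every bus $i$ and almost every $t>0$,
\[
|(\Lap e)_i|\le C_iR_i(t),\qquad|\dot v_i|\le W+R_i(t),\qquad|\omega_i-\omega_g|\le\frac{W+R_i(t)}{\vl_i}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tube}, the right side of \eqref{eq:rep} has modulus at most $\ell(t)\|e(0)\|_\infty+\Lambda_iW$. By \eqref{eq:speed} and Theorem~\ref{thm:length}, this is at most $R_i(t)$. The three bounds follow from \eqref{eq:rep} and \eqref{eq:freq}.
\end{proof}

When each load switches only a few times, the relevant constant is $M_i$. It is controlled by the classical maximal inequality for reversible semigroups. The following proof is Rota's martingale argument \cite{rota,stein}, applied to a point mass.

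\begin{lemma}\label{lem:max}
$M_i\le1+\ln N_i$.
\end{lemma}

\begin{proof}
Let $X_0$ have law $\pi$. By \eqref{eq:rev} and the Markov property,
\[
Z_t:=\Phi_{X_t,i}(t)=\mathbb P(X_0=i\mid X_s,\ s\ge t).
\]
Hence $Z$ is a reversed martingale with values in $[0,1]$ and mean $\pi_i$. Moreover, $\mathbb E[Z_t\mid X_0=a]=\Phi_{ai}(2t)$.

Choose any times $t_1,\dots,t_n>0$. Doob's inequality states that $\mathbb P(\max_aZ_{t_a}\ge x)\le\pi_i/x$ for $x>0$. Therefore
\[
\pi_i\sum_ap_a(2t_a)=\sum_a\pi_a\Phi_{ai}(2t_a)\le\mathbb E\max_aZ_{t_a}\le\int_0^1\min\Big\{1,\frac{\pi_i}x\Big\}dx=\pi_i(1+\ln N_i).
\]
Taking the supremum over the times proves the claim.
\end{proof}

\begin{theorem}[Switching Demand]\label{thm:steps}
Let Assumptions~\ref{ass:lines}--\ref{ass:gain} hold with $e(0)=0$. Suppose that each $S_a$ is piecewise constant and starts from $S_a(0^-)=\bar S_a$, and that the moduli of its jumps sum to at most $\Gamma_a$. Then, for every bus $i$ and away from the switching instants,
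\[
\vl_i\,|\omega_i-\omega_g|\le|\dot v_i|\le(1+\ln N_i)\max_a\frac{2\Gamma_a}{3C_a\vl_a}.
\]
\end{theorem}

\begin{proof}
Let $\xi=\dot v$, with $\xi(0^-)=0$. Between switching instants, differentiating the closed loop gives
\[
C_a\dot\xi_a=-(\Lap\xi)_a-(K_a+\jj\omega_gC_a)\xi_a+\frac23\Big(\frac{S_a\xi_a}{v_a^2}\Big)^*.
\]
Since $|v_a|\ge\vl_a\ge r$, Assumption~\ref{ass:gain} implies
\[
\frac23\frac{|S_a|}{|v_a|^2}\le\frac23\,\frac{\Delta_a+|\bar S_a|}{\vl_a^2}\le\frac{D_a}r<K_a.
\]
The feedback therefore dominates the CPL term, and for almost every time
\[
C_a\frac d{dt}|\xi_a|\le\sum_by_{ab}\big(|\xi_b|-|\xi_a|\big).
\]
Where $\xi_a\ne0$, this follows by multiplying by $\xi_a^*/|\xi_a|$ and taking real parts. Where $\xi_a=0$, it follows from $C_a|\dot\xi_a|\le\sum_by_{ab}|\xi_b|$. In vector form, $\frac d{dt}|\xi|\le-A|\xi|$.

Because $p\ge0$ and $\dot p^\top=-p^\top A$, the function $s\mapsto p(t-s)^\top|\xi(s)|$ is nonincreasing between switching instants. It starts from zero and equals $|\xi_i(t)|$ at $s=t$. A jump of $S_a$ of modulus $\gamma$ at time $s$ raises it by at most $2\gamma\,p_a(t-s)/(3C_a\vl_a)$. Summing over the jumps,
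\[
|\xi_i(t)|\le\sum_a\frac{2\Gamma_a}{3C_a\vl_a}\,\sup_{s>0}p_a(s).
\]
Lemma~\ref{lem:max} and \eqref{eq:freq} complete the proof.
\end{proof}

\section{Necessity of the Logarithm}\label{sec:lower}

For the third objective, we first exhibit networks with large $M_i$, and then show that feedback cannot hide their response. A \emph{feeder} is the radial network with lines $\{k,k+1\}$, $k=1,\dots,n-1$.

\begin{lemma}\label{lem:feeder}
Let $i=1$ be the end bus of a feeder.
\begin{enumerate}
\item[(a)] If $y_{k,k+1}=\mu^{-k}$, then
\[
\liminf_{\mu\to\infty}M_1\ge\sum_{k=1}^n\frac{C_k}{C_1+\dots+C_k}.
\]
For equal capacitances, the right side is $H_n$.
\item[(b)] If all conductances are equal and all capacitances are equal, then $M_1\ge H_n/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $k$, let $\mu>1$, and put $t_k=\mu^{k-1/2}$. Let $A_k$ be obtained from $A$ by keeping only the first $k-1$ lines. Both $-A$ and $-A_k$ generate stochastic matrices, so Duhamel's formula gives, in the induced maximum norm,
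\[
\|\exp(-t_kA)-\exp(-t_kA_k)\|_\infty\le t_k\|A-A_k\|_\infty\le\frac{4\mu^{-1/2}}{\min_aC_a}.
\]
On the first $k$ buses, $A_k$ is self-adjoint for the inner product weighted by $C$, and its kernel consists of the constants. All its lines have conductance at least $\mu^{1-k}$. The nonzero eigenvalues of $t_kA_k$ are therefore at least a fixed positive multiple of $\mu^{1/2}$. As $\mu\to\infty$, this block of $\exp(-t_kA_k)$ tends to the weighted average over the first $k$ buses. Hence $p_k(t_k)\to C_k/(C_1+\dots+C_k)$, and summing over $k$ proves (a).

(b) After rescaling time, take unit conductances and capacitances. For $\theta>0$ and $\lambda=2\cosh\theta-2$, rows $2,\dots,n$ of \eqref{eq:psi} show that $\psi_k$ is proportional to $\cosh((n+\frac12-k)\theta)$. These $n$ hyperbolic cosines sum to $\sinh(n\theta)/(2\sinh(\theta/2))$. By \eqref{eq:resolvent},
\[
\sup_{t>0}p_k(t)\ge\frac{2\sinh(\theta/2)\cosh((n+\frac12-k)\theta)}{\sinh(n\theta)}\ge\theta\exp(-k\theta).
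\]
The choice $\theta=1/k$ gives at least $1/(3k)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For every value $N_i>1$, the bound of Lemma~\ref{lem:max} is optimal, and the constant $6$ in Theorem~\ref{thm:length} cannot be replaced by a number smaller than $2$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:feeder}(a), take $C_1=1$ and $C_2=\dots=C_n=(N_1-1)/(n-1)$. As $n\to\infty$, the sum tends to $1+\int_1^{N_1}dx/x=1+\ln N_1$. The second claim follows from \eqref{eq:LM}.
\end{proof}

\begin{assumption}[Identical buses]\label{ass:identical}
$C_a=C$, $z_a=z>0$, $\bar S_a=\bar S$ and $\Delta_a=\Delta>0$ for all $a\in\mathcal M$, and $e(0)=0$.
\end{assumption}

Under this assumption, $\bar I$ does not depend on the lines. At an isolated bus in the nominal state, a reactive step $\jj\Delta$ makes the frequency jump by
\[
\Omega=\frac{2\Delta}{3Cz^2}.
\]
We now allow any finite-dimensional controller of the form
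\begin{equation}\label{eq:controller}
\dot\zeta=F(\zeta,v,S),\qquad I=G(\zeta,v),\qquad G(\zeta(0),z\one)=\bar I,
\end{equation}
where $F$ and $G$ are locally Lipschitz, and $F$, $G$ and $\zeta(0)$ do not depend on the conductances. The controller may be centralized and may measure the loads. This class contains \eqref{eq:law} with any gain, bounded integral control, and load feedforward through a current loop of finite bandwidth. It excludes instantaneous feedforward of load or line currents.

\begin{proposition}[Limitation of Feedback]\label{prop:lower}
Let Assumption~\ref{ass:identical} hold. Fix a network $\Lap$, a bus $i$, a controller \eqref{eq:controller} and $\kappa>0$. For all sufficiently small $\varepsilon>0$, the following hold on the network $\Lap/\varepsilon$.
\begin{enumerate}
\item[(a)] There is a demand in which each load makes a single step $\jj\Delta$, and an instant at which $\omega_i-\omega_g\ge(M_i-\kappa)\Omega$.
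\item[(b)] There is a piecewise constant demand with purely reactive deviations of modulus at most $\Delta$, and an instant at which $\omega_i-\omega_g\ge(1+\Lambda_i-\kappa)\Omega$.
\end{enumerate}
In both cases the loads are constant near that instant, and $\|e\|_\infty=O(\varepsilon)$ up to it.
\end{proposition}

\begin{proof}
Fix $T>0$ and a piecewise constant $f:[0,\infty)\to[-1,1]^n$ that is constant near $T$. Apply $\delta S(t)=\jj\Delta f(t/\varepsilon)$. Then \eqref{eq:error} holds with $A/\varepsilon$ in place of $A$, and with $I=G(\zeta,v)$.

Take a compact neighbourhood of $(\zeta(0),z\one)$ in which no voltage vanishes. There, $F$ and $w$ are bounded by a constant $b$ that does not depend on $\varepsilon$. Since $\Phi$ is stochastic,
\[
\|e(t)\|_\infty\le bt,\qquad\|\zeta(t)-\zeta(0)\|_\infty\le bt
\]
as long as the state remains in this neighbourhood. For small $\varepsilon$, it therefore remains there on $[0,\varepsilon T]$. The Lipschitz property of $G$ and the formula for $d_a$ then give
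\[
w(\varepsilon s)=\jj z\Omega f(s)+O(\varepsilon)\qquad\text{uniformly for }0\le s\le T.
\]
The response of the network $\Lap/\varepsilon$ is $p(t/\varepsilon)$, where $p$ refers to $\Lap$. A change of variables in \eqref{eq:rep} yields
\begin{equation}\label{eq:limit}
\dot v_i(\varepsilon T)=\jj z\Omega\,\Theta+O(\varepsilon),\qquad\Theta=f_i(T)+\int_0^T\dot p(T-s)^\top f(s)\,ds.
\end{equation}
As $v_i(\varepsilon T)=z+O(\varepsilon)$, we obtain $\omega_i(\varepsilon T)-\omega_g=\Omega\Theta+O(\varepsilon)$.

For (a), choose times $t_a>0$ with $\sum_ap_a(t_a)>M_i-\kappa$, and choose $T>\max_at_a$. Let $f_a$ step from $0$ to $1$ at time $T-t_a$. Then
\[
\Theta=1+\sum_a\big(p_a(t_a)-p_a(0)\big)=\sum_ap_a(t_a).
\]

For (b), choose $0<\vartheta<T$ with $\int_\vartheta^T\ell(s)\,ds>\Lambda_i-\kappa$. Let $f_a(s)=\operatorname{sgn}\dot p_a(T-s)$ for $s<T-\vartheta$, and $f(s)=\one$ afterwards. This function is piecewise constant, because each $\dot p_a$ is real analytic. Since $\one^\top\dot p=0$, we get $\Theta=1+\int_\vartheta^T\ell(s)\,ds$.
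\end{proof}

By Lemma~\ref{lem:feeder}(b), a feeder with equal, sufficiently stiff lines already produces a deviation of order $\Omega\ln n$, with one step per load.

To collect the results, consider identical buses under \eqref{eq:law} with a common gain $K$, and drop the index from $D_a$ and $\vl_a$. Let $\mathcal F_n$ be the supremum of $\operatorname*{ess\,sup}_t|\omega_i(t)-\omega_g|$ over all $n$-bus networks satisfying Assumption~\ref{ass:lines}, all buses $i$, and all demands satisfying Assumption~\ref{ass:load}. Let $\mathcal F_n^{\rm step}$ be the same supremum when each load makes at most one step away from $\bar S$.

\begin{theorem}[Logarithmic Law]\label{thm:law}
Under Assumptions~\ref{ass:lines}--\ref{ass:identical}, for every common gain $K>D/r$ and every $n\ge2$,
\begin{align*}
H_n\,\Omega&\le\mathcal F_n^{\rm step}\le\Big(\frac z{z-r}\Big)^2(1+\ln n)\,\Omega,\\
(2H_n-1)\,\Omega&\le\mathcal F_n\le\Big(2+\frac{\omega_gC}K\Big)\frac D{C\vl}\,(1+6\ln n).
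\end{align*}
Both lower bounds remain valid for every controller of the form \eqref{eq:controller}.
\end{theorem}

\begin{proof}
The first upper bound is Theorem~\ref{thm:steps} with $\Gamma_a=\Delta$ and $N_i=n$. The second is Theorem~\ref{thm:general} with $e(0)=0$, $\rho=D/K$ and $W=(2+\omega_gC/K)D/C$.

By Lemma~\ref{lem:feeder}(a) and \eqref{eq:LM}, for each $\kappa>0$ there is a feeder with $M_1\ge H_n-\kappa$ and $1+\Lambda_1\ge2H_n-1-2\kappa$. Apply Proposition~\ref{prop:lower} to this feeder and let $\kappa\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:law} gives a sizing rule for enforcing $|\omega_i-\omega_g|\le\omega_{\max}$ on all resistive networks of $n$ identical buses. It suffices to choose
\[
C\ge\frac{3D(1+6\ln n)}{\vl\,\omega_{\max}},\qquad K>\max\{D/r,\ \omega_gC\}.
\]
Conversely, $C\ge2\Delta(2H_n-1)/(3z^2\omega_{\max})$ is necessary for every gain. Thus the voltage tube can be designed without knowing $n$, but a limit on the instantaneous frequency requires a capacitance of order $\ln n$ at each bus.
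\end{remark}

\section{Illustrative Example}\label{sec:example}

\subsection{Two Buses}

For two identical buses joined by a conductance $y$, we have $p_2(t)=\frac12\big(1-\exp(-2yt/C)\big)$. Hence $M_1=3/2$ and $\Lambda_1=1$.

Suppose that the line is stiff and the load at bus~2 makes a reactive step. The two capacitors share the new current, so both frequencies deviate by about $\Omega/2$. Before the controllers react, the load at bus~1 also steps. At first the capacitor at bus~1 carries this step alone, and its frequency deviation reaches about $3\Omega/2$.

The feeder of Lemma~\ref{lem:feeder}(a) repeats this mechanism. The loads step in the order $n,n-1,\dots,1$. At the final instant, the step at bus $k$ is shared by the first $k$ capacitors, and it contributes about $\Omega/k$ at bus~1.

\subsection{Microgrid Network}

Table~\ref{tab:factors} lists the bounds on the worst-case network factors for equal capacitances. The values are evaluated from the formulas above and are not simulation results.

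\begin{table}[h]
\caption{Bounds on the worst-case network factors.}
\label{tab:factors}
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$\sup M_i$} & \multicolumn{2}{c}{$\sup\,(1+\Lambda_i)$}\\
$n$ & $H_n$ & $1+\ln n$ & $2H_n-1$ & $1+6\ln n$\\
\hline
2 & 1.50 & 1.70 & 2.00 & 5.16\\
8 & 2.71 & 3.08 & 4.43 & 13.48\\
100 & 5.18 & 5.61 & 9.37 & 28.64\\
1000 & 7.48 & 7.91 & 13.97 & 42.45
\end{tabular}
\end{table}

Consider eight identical buses with values drawn from the example in \cite{source}: $z=110$~V, $r=\sqrt2$~V, $C=150~\mu$F, $\bar S=(600+500\jj)$~VA, $\Delta=400$~VA and $K=5.53$~A/V. Then $D/r\approx1.78$~A/V, so the gain condition holds.

A single step at an isolated bus produces an initial transient capacitor current of $Cz\Omega\approx2.42$~A. If each of the eight loads steps once, the worst case over all resistive networks lies between $6.58$~A and $7.57$~A, by Lemma~\ref{lem:feeder}(a), \eqref{eq:limit} and Theorem~\ref{thm:steps}. The construction behind the lower value uses conductances much larger than $K$, and steps separated by much less than $C/K\approx27~\mu$s. For lines that are known to be weak, the elementary bound $|(\Lap e)_i|\le2\rho\sum_by_{ib}$ can be smaller than the bounds of this paper.

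\section{Conclusions}\label{sec:concl}

In a resistive AC microgrid with CPLs, a decentralized voltage tube also bounds the instantaneous frequency, uniformly over topologies and conductances, when the system starts at a constant nominal state. The bound grows with the logarithm of the network size. For identical buses this growth is unavoidable for line-independent Lipschitz controllers without instantaneous current feedforward. The proof rests on a bound for the $\ell^1$ length of the heat-kernel trajectory, valid for every finite irreducible reversible Markov chain.

The optimal constant in that bound is not determined here. It lies between $2$ and $6$, and we conjecture that it equals $2$. Inductive lines and line dynamics are also left open, since they destroy the positivity on which the proofs rely.

\begin{thebibliography}{99}

\bibitem{tucci}
M.~Tucci and G.~Ferrari-Trecate, ``A scalable line-independent design algorithm for voltage and frequency control in AC islanded microgrids,'' arXiv:1703.02336, 2017.

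\bibitem{watson}
J.~Watson, Y.~Ojo, K.~Laib, and I.~Lestas, ``A scalable control design for grid-forming inverters in microgrids,'' arXiv:2012.11556, 2020.

\bibitem{kundu}
S.~Kundu, S.~Geng, S.~P. Nandanoori, I.~A. Hiskens, and K.~Kalsi, ``Distributed barrier certificates for safe operation of inverter-based microgrids,'' in \emph{Proc. American Control Conference}, 2019, pp.~1042--1047.

\bibitem{albustami}
A.~A.~B. Albustami, A.~F. Taha, and T.~T. Johnson, ``Power system CBFs,'' arXiv:2606.02949, 2026.

\bibitem{ajeyemi}
D.~Ajeyemi and E.~Dall'Anese, ``Decentralized control barrier function filters for frequency containment with inverters,'' arXiv:2611.34558, 2026.

\bibitem{source}
G.~Michos and G.~C. Konstantopoulos, ``Decentralized voltage control of AC microgrids with constant power loads using control barrier functions,'' arXiv:2511.02438, 2025.

\bibitem{med}
G.~Michos, G.~C. Konstantopoulos, P.~A. Trodden, and V.~Kadirkamanathan, ``Control of isolated AC microgrids with constant power loads: A set invariance approach,'' in \emph{Proc. 31st Mediterranean Conference on Control and Automation}, 2023, pp.~239--244.

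\bibitem{milano}
F.~Milano, ``Complex frequency,'' \emph{IEEE Transactions on Power Systems}, vol.~37, no.~2, pp.~1230--1240, 2022.

\bibitem{leykekhman}
D.~Leykekhman and B.~Vexler, ``Discrete maximal parabolic regularity for Galerkin finite element methods,'' \emph{Numerische Mathematik}, vol.~135, pp.~923--952, 2017.

\bibitem{li}
B.~Li, ``Analyticity, maximal regularity and maximum-norm stability of semi-discrete finite element solutions of parabolic equations in nonconvex polyhedra,'' \emph{Mathematics of Computation}, vol.~88, pp.~1--44, 2019.

\bibitem{gupta}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{srs}
A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2018.

\bibitem{gns}
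O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.

\bibitem{bdky}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Annals of Probability}, vol.~43, no.~5, pp.~2332--2373, 2015.

\bibitem{shkolnikov}
M.~Shkolnikov, ``Some universal estimates for reversible Markov chains,'' arXiv:1201.4510, 2012.

\bibitem{bertoin}
J.~Bertoin, ``Subordinators: Examples and applications,'' in \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics, vol.~1717. Springer, 1999.

\bibitem{regev}
O.~Regev and I.~Shinkar, ``A counterexample to monotonicity of relative mass in random walks,'' arXiv:1506.08631, 2015.

\bibitem{rota}
G.-C. Rota, ``An `Alternierende Verfahren' for general positive operators,'' \emph{Bulletin of the American Mathematical Society}, vol.~68, pp.~95--102, 1962.

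\bibitem{stein}
E.~M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
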